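\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Mean Field Theory of the MinimalRNN with Tied Weights:\\
When Critical Initialization Survives at Large Gate Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gated recurrent networks are often analyzed as if their weights were redrawn at every step. Under this approximation, Chen, Pennington and Schoenholz located the boundary between vanishing and exploding gradients in the minimalRNN and derived a closed-form critical initialization. We determine when this initialization is critical for the actual network, whose weights are tied. We work at infinite width, with Gaussian weights, i.i.d.\ bounded centered inputs and a large gate bias. The answer depends on the ratio $\lambda$ of the bias to the pre-activation variance. For $0<\lambda\le1$ we prove that the untied phase boundary is asymptotically exact, with bounds that hold for all sequence lengths $T$. For $0<\lambda<1$ we prove that the variance of the critical Jacobian spectrum is of order $T/\tau$, where $\tau$ is the timescale of the gate and $T$ is at most a small multiple of $\tau\log\tau$. Finally, the threshold $\lambda=1$ is sharp. For every $\lambda>1$ the initialization loses a fixed fraction of the mean squared gradient within $\tau$ steps, and for $\lambda\ge2$ the gradient vanishes as $T\to\infty$.
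\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) applies the same weight matrix at every step, and its gradients tend to vanish or explode along long sequences. Gating is the usual remedy. In feed-forward networks, the corresponding difficulty is well described by the mean field theory of random networks \cite{poole,schoenholz} and by the spectrum of their Jacobians \cite{pennington}.

Chen, Pennington and Schoenholz \cite{chen} brought these methods to a simple gated cell, the minimalRNN. They predicted that the mean squared singular value of its $T$-step Jacobian is $\chi_1^T$ for an explicit $\chi_1$, and that at $\chi_1=1$ the variance of the spectrum grows linearly in $T$. They gave an algorithm that sets $\chi_1=1$, and they identified a large gate bias as the source of long memory. Their derivation uses \emph{untied} weights, drawn afresh at each step, and their simulations show quantitative deviations when the weights are tied.

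Long memory is the regime in which untying is hardest to justify. If the gate preserves the hidden state for $\tau$ steps, then the recurrent input to a neuron stays correlated for about $\tau$ steps. Untying replaces this slow signal by white noise. The neglected terms can be as large as those that are kept, even at infinite width.

In this work we analyze the tied network at infinite width, with Gaussian weights and i.i.d.\ bounded centered inputs, as the gate bias $\mu_b$ grows. Let $\lambda=\mu_b/q$, where $q$ is the pre-activation variance targeted by the initialization. Our main contribution is a proof that $\chi_1=1$ is asymptotically the true boundary between vanishing and exploding gradients when $0<\lambda\le1$ (Theorem~\ref{thm:main}). The estimates are uniform in $T$. Next, for $0<\lambda<1$ we prove the linear growth of the spectral variance, with matching upper and lower bounds, for up to order $\tau\log\tau$ steps (Theorem~\ref{thm:var}). We then show that the restriction to $\lambda\le1$ is necessary (Theorem~\ref{thm:sharp}). In particular, if the bias is raised at fixed $q>1$, the initialization of \cite{chen} places the tied network in the phase of vanishing gradients.

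\section{Related Work}

Gilboa et al.\ \cite{gilboa} extended the theory of \cite{chen} to LSTMs and GRUs. They kept the untied approximation and raised the question of how far it is violated. For vanilla RNNs, tying is known to leave certain infinite-width quantities unchanged \cite{rntk}. Yang \cite{yang} proved general limit and asymptotic freeness theorems that allow tied weights and any fixed number of steps. These are our starting point. The two Jacobian moments at fixed $T$ follow from them by a standard calculation, and our work lies in controlling those moments for long times.

Can, Krishnamurthy and Schwab \cite{can,krishnamurthy} studied gated networks with fixed weights by the methods of statistical physics, including the spectrum of the instantaneous Jacobian and the onset of chaos. Fioratti et al.\ \cite{fioratti} give a closed-form critical gain from the stability of the zero state of a network without inputs. The timescales of the update gate cancel from their criterion. The cancellation that we use is similar in spirit, but it occurs along an input-driven trajectory and involves the derivative of the gate. The interpretation of gates as changes of time is due to Tallec and Ollivier \cite{tallec}. Finite-width effects, which we do not treat, are analyzed for linear recurrences by Seleznova \cite{seleznova}.

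\section{Theory and Critical Initialization}

We first define the network and its parameters. We then turn to the phase boundary, the Jacobian spectrum and the initialization. All proofs are in the supplemental material.

\subsection{MinimalRNN with Tied Weights}

The minimalRNN of width $N$ is
\begin{equation}
\bm u^t=\sigma(\bm W\bm h^{t-1}+\bm V\bm x^t+\bm b),\qquad
\bm h^t=\bm u^t\odot\bm h^{t-1}+(\bm 1-\bm u^t)\odot\bm x^t ,
\end{equation}
where $\sigma$ is the logistic function. The parameters $W_{ij}\sim\mathcal N(0,\sigma_w^2/N)$, $V_{ij}\sim\mathcal N(0,\sigma_v^2/N)$ and $b_i\sim\mathcal N(\mu_b,\sigma_b^2)$ are independent and are drawn once. The inputs $x_i^t$, $t\ge0$, are independent of the parameters and i.i.d.\ over $i$ and $t$. Their law is fixed, bounded and centered, with variance $R>0$.

Following \cite{chen}, we parametrize the network by a fixed point $q$ of the untied variance recursion. Let $z$ be standard normal and $\tilde u=\sigma(\mu_b+\sqrt q z)$. Given a gain $g\ge0$, set
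\begin{equation}\label{eq:param}
\begin{aligned}
\tau&=\frac1{\E[1-\tilde u^2]}, &\qquad Q^*&=R\tau\,\E[(1-\tilde u)^2],\\
\sigma_w^2&=\frac{g}{\tau(Q^*+R)\,\E[\tilde u^2(1-\tilde u)^2]}, &
\sigma_v^2&=\frac{q-\sigma_w^2Q^*-\sigma_b^2}{R},
\end{aligned}
\end{equation}
and start from $\bm h^0=\sqrt{Q^*/R}\,\bm x^0$. The untied growth factor is then
\begin{equation}
\chi_1=\E[\tilde u^2]+\sigma_w^2(Q^*+R)\E[\tilde u^2(1-\tilde u)^2]=1+\frac{g-1}{\tau}.
\end{equation}
The critical initialization of \cite[Algorithm 1]{chen} is the case $g=1$, $\sigma_b=0$. We call $\tau$ the timescale of the gate.

We let $\mu_b\to\infty$ with $q=\mu_b/\lambda$ for a fixed $\lambda\in(0,\infty)$. Throughout, $\sigma_b$ is fixed and $g\in[0,g_0]$ for an arbitrary fixed $g_0>1$. When $g=1$ and $\sigma_b=0$ we also allow a fixed $q>1$, and denote this case by $\lambda=\infty$. In all cases $\tau\to\infty$, and $\sigma_v^2>0$ for large $\mu_b$. Positive constants $c,C$ may depend on these fixed data and on the input law, but never on $\mu_b$, $g$ or time.

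For $\bm J_T=\partial\bm h^T/\partial\bm h^0$, define the almost sure limits
\[
Q_T=\lim_{N\to\infty}\frac{\|\bm h^T\|^2}N,\qquad
M_k(T)=\lim_{N\to\infty}\frac1N\tr(\bm J_T\bm J_T^\top)^k .
\]
The width is always sent to infinity first.

\subsection{Mean-Field Theory}

At infinite width, a neuron of the tied network follows the process
\begin{equation}\label{eq:site}
\begin{gathered}
u_t=\sigma(\mu_b+\eta_t+\zeta_t),\qquad h_t=u_th_{t-1}+(1-u_t)x_t,\qquad h_0=\sqrt{Q^*/R}\,x_0,\\
\Cov(\eta_t,\eta_s)=\sigma_w^2\E[h_{t-1}h_{s-1}]+\sigma_b^2 .
\end{gathered}
\end{equation}
Here $\eta$ is a centered Gaussian process, the $\zeta_t$ are i.i.d.\ $\mathcal N(0,\sigma_v^2R)$, and $\eta,\zeta,x$ are independent. The untied theory discards the correlations of $\eta$ across time. Our main result shows that for $\lambda\le1$ they do not move the phase boundary to leading order.

\begin{theorem}\label{thm:main}
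Let $0<\lambda\le1$. Put $\delta=1/\mu_b$ if $\lambda<1$ and $\delta=\mu_b^{-1/2}$ if $\lambda=1$. For all sufficiently large $\mu_b$ and all $T\ge0$, the following hold.
\begin{enumerate}
\item[(i)] $|Q_T/Q^*-1|\le C\delta$.
\item[(ii)] If $g\ge1+C\delta$, gradients explode: $\chi_1^{cT}\le M_1(T)\le\chi_1^{CT}$.
\item[(iii)] If $g\le1-C\delta$, gradients vanish:
$\displaystyle \frac c{1-\chi_1}\le\sum_{t\ge0}M_1(t)\le\frac C{1-\chi_1}$.
\item[(iv)] If $g=1$, then $|M_1(T)-1|\le e^{C\delta T/\tau}-1$.
\end{enumerate}
\end{theorem}

In this range $\log\tau\sim\lambda\mu_b/2$. The theorem therefore locates the transition within a window $|\chi_1-1|\le C\delta/\tau$ that is exponentially small in the bias.

The mechanism can be described informally. A gate is usually close to $1$, and occasionally a large value of $-\zeta_t$ opens it. For $\lambda\le1$, the slow field $\eta_t$ multiplies the mean rate of forgetting and the mean rate of writing by the same factor $e^{-\lambda\eta_t}$. It changes the speed of the neuron and leaves the size of its state unchanged. The cross terms that tying adds to the gradient are proportional to the response of that size to $\eta$, so they cancel.

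\subsection{Dynamical Isometry}

The first two spectral moments have an exact description. In terms of \eqref{eq:site}, put
\begin{gather*}
U(s,t)=\prod_{s<r\le t}u_r,\qquad d_s=\sigma_wu_s(1-u_s)(h_{s-1}-x_s),\\
K(t,t';s,s')=\E[U(s,t)d_s\,U(s',t')d_{s'}].
\end{gather*}
Define symmetric matrices $Z,G,B$, indexed by $\{0,\dots,T\}$, through a forward and a backward recursion:
\begin{align}
Z(t,t')&=U(0,t)U(0,t')+\sum_{s=1}^t\sum_{s'=1}^{t'}U(s,t)d_s\,U(s',t')d_{s'}\,G(s-1,s'-1),\quad G=\E Z,\label{eq:forward}\\
B(s-1,s'-1)&=\sum_{t=s}^T\sum_{t'=s'}^TB(t,t')K(t,t';s,s'),\qquad B(t,T)=\mathbf 1_{t=T}.\label{eq:backward}
\end{align}

\begin{proposition}\label{prop:moments}
For all hyperparameters and every $T$, the limits $Q_T$ and $M_k(T)$ exist. The matrices $G$ and $B$ are positive semidefinite, and
\[
Q_T=\E h_T^2,\qquad M_1(T)=G(T,T),\qquad M_2(T)=\E\tr(BZBZ).
\]
\end{proposition}

The cancellation behind Theorem~\ref{thm:main} also makes $B$ nearly diagonal. This gives the growth of the spectral variance.

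\begin{theorem}\label{thm:var}
Let $0<\lambda<1$ and $g=1$. For all sufficiently large $\mu_b$ and all $T\le c\,\mu_b\tau$,
\[
c\,\frac T\tau\;\le\;M_2(T)-M_1(T)^2\;\le\;C\,\frac T\tau .
\]
\end{theorem}

Under these assumptions the squared singular values concentrate at $1$ when $T\ll\tau$. Their variance then continues to grow only linearly, over a number of gate timescales that tends to infinity with $\mu_b$.

\subsection{Critical Initialization}

For $0<\lambda<1$, the choice $g=1$ takes the simple form
\begin{equation}\label{eq:closed}
\sigma_w^2R=\frac{3(1+\lambda)}{\lambda(1-\lambda)}+O(1/\mu_b),\qquad
\frac{Q^*}R=\frac{1-\lambda}{1+\lambda}+O(1/\mu_b).
\end{equation}
By Theorem~\ref{thm:main}, the first formula is also the phase boundary of the tied network. Note that $\sigma_w^2Q^*\to3/\lambda$, so the recurrent field does not become small.

When $\lambda>1$, forgetting and writing respond to $\eta$ with different exponents, and the initialization is no longer critical.

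\begin{theorem}\label{thm:sharp}
Let $1<\lambda\le\infty$, $g=1$ and $\sigma_b=0$, so that $\chi_1=1$. Put
\[
\beta=\min(\lambda,2),\qquad P_\beta=\frac6{\beta(\beta+1)},\qquad
A_\beta=\frac{(2+\beta P_\beta)e^{\beta P_\beta}-(2+P_\beta)e^{P_\beta}}4>0 .
\]
\begin{enumerate}
\item[(i)] For all sufficiently small $\theta>0$,
\[
\limsup_{\mu_b\to\infty}\big|M_1(\lfloor\theta\tau\rfloor)-1+A_\beta\theta^2\big|\le C\theta^{5/2}.
\]
\item[(ii)] If $\lambda\ge2$, then for every sufficiently large $\mu_b$ we have $\limsup_{T\to\infty}Q_T/Q^*<0.42$ and $\lim_{T\to\infty}M_1(T)=0$.
\end{enumerate}
\end{theorem}

Combining Theorems~\ref{thm:main}(iv) and~\ref{thm:sharp}(i), the initialization of \cite{chen} satisfies $M_1(\lfloor\theta\tau\rfloor)\to1$ for every $\theta>0$ if and only if $\lambda\le1$.

\section{Discussion}

For the infinitely wide Gaussian minimalRNN with i.i.d.\ bounded centered inputs, the untied critical initialization remains valid at large bias exactly when the limiting ratio $\mu_b/q$ is at most one, among the scalings considered here. To lengthen the memory while using that initialization, the input weights should be increased together with the bias.

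We have not determined the behavior as $T\to\infty$ for $1<\lambda<2$. Theorem~\ref{thm:var} gives the order of the variance but not its constant. Finite width, orthogonal weights, correlated inputs and the effect on training are outside the scope of our results.

\appendix
\part*{Supplemental material}

\section{Moments of the Jacobian}

We use two results of \cite{yang}. They concern a fixed finite computation that starts from vectors with i.i.d.\ jointly Gaussian coordinates. The computation may apply polynomially bounded coordinatewise functions, and may multiply by independent matrices with i.i.d.\ $\mathcal N(0,s^2/N)$ entries, each of which can be reused. We need only computations without transposes.
\begin{itemize}
\item \emph{Master Theorem} \cite[Theorem 2.10]{yang}. Coordinate averages of polynomially bounded functions of the vectors converge almost surely to expectations over scalar variables. The products $\bm W\bm y$ are represented by centered jointly Gaussian variables with covariances $s^2\E[yy']$. These families are independent for different matrices, and independent of the initial variables.
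\item \emph{Free Independence Principle} \cite[Section 4]{yang}. Each pair $\{\bm W,\bm W^\top\}$ is almost surely asymptotically free from the diagonal matrices formed from bounded coordinatewise functions of the vectors.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The inputs can be written as bounded functions of Gaussian variables, so the Master Theorem gives \eqref{eq:site} and $Q_T=\E h_T^2$. Since $u_t$ and $d_t$ are bounded, the second result shows that the Jacobians converge jointly in $*$-moments to
\[
J_t=(u_t+d_t\xi)J_{t-1},\qquad J_0=1 .
\]
Here $\xi$ is a standard circular element, free from the commutative algebra of bounded functions of \eqref{eq:site}. Write $\varphi$ for the trace. Put $L_T=1$ and $L_t=(u_T+d_T\xi)\cdots(u_{t+2}+d_{t+2}\xi)\,d_{t+1}\xi$ for $t<T$. Then
\begin{equation}\label{eq:expand}
J_t=U(0,t)+\sum_{s=1}^tU(s,t)d_s\,\xi J_{s-1},\qquad
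L_{s-1}=\sum_{t=s}^TL_t\,U(s,t)d_s\,\xi .
\end{equation}

By the free Wick rule \cite[Lecture 14]{nica}, the trace of a product is a sum over non-crossing pairings of the letters $\xi$ with the letters $\xi^*$. Each face of a pairing contributes the expectation of the product of the commutative letters in that face. In particular, for words $w=f_0\xi f_1\cdots\xi f_k$ and $w'=f_0'\xi\cdots\xi f'_{k'}$,
\[
\varphi(w^*w')=\mathbf 1_{k=k'}\prod_i\E[f_if_i'].
\]
Applied to \eqref{eq:expand}, this shows that the Gram matrices $\varphi(J_tJ_{t'}^*)$ and $\varphi(L_t^*L_{t'})$ satisfy \eqref{eq:forward} and \eqref{eq:backward}. They therefore equal $G$ and $B$.

For $M_2$, consider $\varphi(w_1w_2^*w_3w_4^*)$, where the $w_i$ are words in the expansion of $J_T$. Every pair joins two cyclically adjacent words. The pairs joining two given words are nested and use the letters closest to their junction. A pairing is thus a factorization $w_i=l_if_ir_i$ at one commutative letter $f_i$ of each word, such that adjacent parts have equal lengths. Its weight is
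\[
\E[f_1f_2f_3f_4]\,\varphi(r_1r_2^*)\,\varphi(l_2^*l_3)\,\varphi(r_3r_4^*)\,\varphi(l_4^*l_1).
\]
This expression vanishes when the lengths do not match, so we may sum over all factorizations. The marked letter is either $U(0,t)$ or $U(s,t)d_s$. The parts to its left sum to $L_t$, and the parts to its right sum to $1$ or $\xi J_{s-1}$ respectively. The total is
\[
\sum_{t_1,\dots,t_4}\E[Z(t_1,t_2)Z(t_3,t_4)]\,B(t_2,t_3)B(t_4,t_1)=\E\tr(BZBZ).\qedhere
\]
\end{proof}

\section{Gate Averages at Large Bias}

Put $v=\sigma_v^2R$, $P=\sigma_w^2Q^*$, $\alpha=\min(\lambda,1)$ and $\beta=\min(\lambda,2)$. With $Y\sim\mathcal N(0,P+\sigma_b^2)$, define
\[
\av{f}_y=\E f\big(\sigma(\mu_b+y+\sqrt v z)\big),\qquad \rho_\ell(y)=\frac{e^{-\ell y}}{\E e^{-\ell Y}} .
\]
Note that $\E f(\tilde u)=\E\av f_Y$. For $\lambda\le1$, $\delta$ is as in Theorem~\ref{thm:main}. For $\lambda>1$, $\delta\ge1/\tau$ denotes a quantity that tends to zero sufficiently slowly as $\mu_b\to\infty$.

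\begin{lemma}\label{lem:gate}
The quantity $P$ is bounded. Up to errors $O(\delta e^{C|y|})$, uniformly in $y\in\mathbb R$,
\begin{gather*}
\tau\av{1-u^2}_y\simeq\rho_\alpha(y),\qquad \tau\av{u^2(1-u)}_y\simeq\tfrac\alpha2\rho_\alpha(y),\\
\frac{\tau R}{Q^*}\av{(1-u)^2}_y\simeq\rho_\beta(y),\qquad
\frac{\tau R}{Q^*}\av{u(1-u)^2}_y\simeq\tfrac\beta2\rho_\beta(y),\\
\tau\sigma_w^2(Q^*+R)\av{u^2(1-u)^2}_y\simeq g\rho_\beta(y).
\end{gather*}
If $\lambda>1$, then $Q^*=O(\delta)$ and $P=gP_\beta+O(\delta)$. If $\lambda<1$ and $g=1$, then \eqref{eq:closed} holds.
\end{lemma}

\begin{proof}
Let $f_{jk}(u)=u^j(1-u)^k$ for $j\in\{0,1,2\}$ and $k\in\{1,2\}$. We claim that, for any $v\ge0$ with $v=q+O(1)$,
\begin{equation}\label{eq:mono}
\av{f_{jk}}_y=n_kb_{jk}\big(e^{-\min(\lambda,k)y}+O(\delta e^{C|y|})\big),\qquad
b_{jk}=\begin{cases}\mathrm{Beta}(j+\lambda,k-\lambda),&\lambda<k,\\1,&\lambda\ge k,\end{cases}
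\end{equation}
where $n_k$ does not depend on $j$ or $y$. For finite $\lambda$, put $\lambda'=\mu_b/v=\lambda+O(1/q)$ and $n=(2\pi v)^{-1/2}e^{-\mu_b^2/2v}$. Then
\[
\av{f_{jk}}_y=n\int f_{jk}(\sigma(z+y))\,e^{\lambda'z-z^2/2v}\,dz .
\]

If $\lambda<k$, use the bounds $f_{jk}(\sigma(z+y))\le e^{k|y|}\min(1,e^{-kz})$ and
\[
|e^{\lambda'z-z^2/2v}-e^{\lambda z}|\le Cq^{-1}(1+z^2)e^{\lambda z+C|z|/q}.
\]
They allow us to replace the exponential by $e^{\lambda z}$, with error $O(e^{k|y|}/q)$ in the integral. The substitution $u=\sigma(z+y)$ gives \eqref{eq:mono} with $n_k=n$.

If $\lambda=k$, the identity $1-\sigma(z)=e^{-z}\sigma(z)$ turns the integrand into
\[
e^{-ky}\sigma(z+y)^{j+k}e^{(\lambda'-k)z-z^2/2v}.
\]
The last factor is bounded, and its integral over $z>0$ is $\sqrt{\pi v/2}+O(1)$. The $L^1$ distance between $\sigma(z+y)^{j+k}$ and $\mathbf 1_{z>0}$ is $O(1+|y|)$. This gives \eqref{eq:mono} with $n_k=n\sqrt{\pi v/2}$.

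If $\lambda>k$, including $\lambda=\infty$, the same identity and a Gaussian shift give
\[
\av{f_{jk}}_y=e^{-k\mu_b+k^2v/2}\,e^{-ky}\,\E\,\sigma(\mu_b-kv+y+\sqrt vz)^{j+k}.
\]
The expectation differs from $1$ by at most $4e^{|y|}\E[1-\sigma(\mu_b-kv+\sqrt vz)]=o(1)e^{|y|}$. This proves the claim.

In all cases,
\[
\frac{b_{21}}{b_{01}+b_{11}}=\frac\alpha2,\qquad \frac{b_{12}}{b_{02}}=\frac\beta2,\qquad \frac{b_{02}}{b_{22}}=\frac6{\beta(\beta+1)} .
\]
First apply \eqref{eq:mono} with $v=q$ and $y=0$. By \eqref{eq:param},
\[
P=\frac{gR}{Q^*+R}\Big(\frac6{\beta(\beta+1)}+O(\delta)\Big),
\]
which is bounded. Since $1-u^2=f_{01}+f_{11}$ and $(1-u)^2=f_{01}-f_{11}$, we get $Q^*=O(\delta)$ for $\lambda>1$. For $\lambda<1$ we have $n_1=n_2$, $b_{11}=\lambda b_{01}$ and $b_{02}=(1-\lambda)b_{01}$, which gives \eqref{eq:closed}.

The actual value $v=q-P-\sigma_b^2$ is therefore positive and admissible in \eqref{eq:mono}. Divide \eqref{eq:mono} by its average over $Y$ and use \eqref{eq:param} to obtain the five relations.
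\end{proof}

\section{Diagonal and Off-Diagonal Terms}\label{sec:terms}

In this section we assume that
\begin{equation}\label{eq:boot}
Q_r\le2Q^*\quad\text{for all }r<T,
\end{equation}
and all times are at most $T$. The variances of the $\eta_t$ are then bounded independently of $T$. We verify \eqref{eq:boot} by induction wherever it is used.

We write $X=O_L(\epsilon)$ if $\|X\|_{L^n}\le C_n\epsilon$ for every $n<\infty$. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. We put $\omega(k)=(1+k/\tau)^{-m}$. A bound containing $\omega$ is asserted for every $m\ge2$, with constants depending on $m$. In such bounds, each of $\omega(k/2)$, $(1+k/\tau)\omega(k)$ and $\tau^{-1}\sum_{j\ge k}\omega(j)$ may be replaced by $C\omega(k)$.

Given $\eta$, the gates are independent. Define
\begin{gather*}
a_t=\av{1-u^2}_{\eta_t},\qquad \Gamma(s,t)=\E[U(s,t)^2\mid\eta]=\prod_{s<r\le t}(1-a_r),\qquad \Lambda(s,t)=\E[U(s,t)\mid\eta],\\
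m_t=\E[h_t^2\mid\eta]/Q^*,\qquad w_t=\E[d_t^2\mid\eta],\qquad \kappa_t=\sigma_w\E[d_th_t\mid\eta].
\end{gather*}
We often use the telescoping identity
\begin{equation}\label{eq:tele}
\Gamma(0,t)+\sum_{s=1}^ta_s\Gamma(s,t)=1 .
\end{equation}

\paragraph{Decay.}
The functions $\log\sigma$ and $\log(1-\sigma)$ are $1$-Lipschitz, and $\E\av{1-u^2}_Y=1/\tau$. Hence
\begin{equation}\label{eq:harnack}
ce^{-|y|}\le\tau\av{1-u}_y\le\tau\av{1-u^2}_y\le Ce^{|y|},\qquad \av{u^2}_y\ge ce^{-2|y|}.
\end{equation}
In particular, $a_t$ and $-\log(1-a_t)$ are $O_L(1/\tau)$. For a nonempty set $S$ of times, convexity gives
\begin{equation}\label{eq:decay}
\prod_{r\in S}\av u_{\eta_r}\le\frac1{|S|}\sum_{r\in S}\exp\Big(-\frac{c|S|}\tau e^{-|\eta_r|}\Big)
\le\frac{C\omega(|S|)}{|S|}\sum_{r\in S}e^{m|\eta_r|}=O_L(\omega(|S|)).
\end{equation}
Thus $\Gamma(s,t)\le\Lambda(s,t)=O_L(\omega(t-s))$. No information on the correlations of $\eta$ is needed.

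\paragraph{Single-time quantities.}
The definitions give
\begin{align*}
m_t&=(1-a_t)m_{t-1}+R\av{(1-u)^2}_{\eta_t}/Q^*,\\
w_t&=\sigma_w^2(Q^*m_{t-1}+R)\av{u^2(1-u)^2}_{\eta_t},\\
\kappa_t&=\sigma_w^2\big(Q^*m_{t-1}\av{u^2(1-u)}_{\eta_t}-R\av{u(1-u)^2}_{\eta_t}\big).
\end{align*}
Lemma~\ref{lem:gate} and \eqref{eq:decay} then yield
\begin{align}
m_t&=1+\frac1\tau\sum_{s=1}^t\Gamma(s,t)(\rho_\beta-\rho_\alpha)(\eta_s)+O_L(\delta),\label{eq:m}\\
\tau w_t&=g\rho_\beta(\eta_t)+O_L(\delta),\label{eq:w}\\
\tau\kappa_t&=\tfrac P2\big(\alpha\rho_\alpha(\eta_t)m_{t-1}-\beta\rho_\beta(\eta_t)\big)+O_L(\delta).\label{eq:kappa}
\end{align}
For \eqref{eq:w} we used $Q^*(m_{t-1}-1)=O_L(\delta)$. This follows from \eqref{eq:m}, because $Q^*\le R$ and either $\alpha=\beta$ or $Q^*=O(\delta)$.

\paragraph{The kernel.}
For $s\le t\le t'$, conditional independence gives
\begin{equation}\label{eq:Kdiag}
K(t,t';s,s)=\E[w_s\Gamma(s,t)\Lambda(t,t')].
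\end{equation}
Now let $s<s'$, with $t$ and $t'$ in either order. The difference $h_{s'-1}-x_{s'}$ equals $U(s,s'-1)h_s$ plus a linear combination of $x_{s+1},\dots,x_{s'}$ whose coefficients depend only on the gates. These inputs are centered and independent of the gates and of the earlier inputs. Hence
\begin{equation}\label{eq:Koff}
K(t,t';s,s')=\E\big[\kappa_s\,u_{s'}(1-u_{s'})\,U(s,s'-1)U(s,t)U(s',t')\big].
\end{equation}
The product contains $1-u_{s'}$ and every $u_r$ with $s<r\le\max(t,t')$. By \eqref{eq:harnack} and \eqref{eq:decay},
\begin{equation}\label{eq:Kbound}
|K(t,t';s,s')|\le C\|\kappa_s\|_{L^2}\,\tau^{-1}\omega(\max(t,t')-s).
\end{equation}

\paragraph{A renewal chain.}
Put $\gamma(s,t)=\E\Gamma(s,t)$ and $p(s,t)=\E[a_s\Gamma(s,t)]$. By \eqref{eq:tele}, there is a Markov chain that moves from $t$ to $s-1$ with probability $p(s,t)$ and is killed with probability $\gamma(0,t)$. Let $\pi(r,t)$ be the probability that the chain started at $t$ visits $r$. Then $\pi(t,t)=1$ and
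\begin{equation}\label{eq:pi}
\pi(s-1,t)=\sum_{r=s}^t\pi(r,t)p(s,r).
\end{equation}

\begin{lemma}\label{lem:renewal}
We have $p(s,t)\le C\tau^{-1}\omega(t-s)$. For each $L$ there is $c_L>0$ such that $\gamma(s,t)\ge c_L$ and $p(s,t)\ge c_L/\tau$ whenever $t-s\le L\tau$. Moreover,
\[
\sum_{r=s}^t\pi(r,t)\omega(r-s)\le C,\qquad \frac c\tau\le\pi(r,t)\le\frac C\tau\quad(0\le r<t).
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:harnack} and \eqref{eq:decay}. If $t-s\le L\tau$, then $\E[-\log\Gamma(s,t)]\le CL$, so $\Gamma(s,t)\ge e^{-4CL}$ with probability at least $3/4$. Also $a_s\ge c/\tau$ with probability at least $3/4$. This gives the two lower bounds.

Since $p\le C/\tau$, each step kills the chain or moves it by at least $c\tau$ with probability at least $1/2$. The expected number of visits to any interval of length $\tau$ is therefore bounded. This bounds the sum, and \eqref{eq:pi} then gives $\pi(r,t)\le C/\tau$.

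Decomposing according to the last visit to $\{s,\dots,t\}$ gives $\sum_{r=s}^t\pi(r,t)\gamma(s,r)=1$. For a large constant $L$, the terms with $r-s>L\tau$ contribute at most $1/2$. Hence $\sum_{s\le r\le s+L\tau}\pi(r,t)\ge1/2$, and \eqref{eq:pi} gives $\pi(s-1,t)\ge c_L/(2\tau)$.
\end{proof}

\section{The Phase Boundary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\alpha=\beta$. Under \eqref{eq:boot}, equations \eqref{eq:m}--\eqref{eq:kappa} reduce to
\begin{equation}\label{eq:cancel}
m_t=1+O_L(\delta),\qquad w_t=ga_t+O_L(\delta/\tau),\qquad \kappa_t=O_L(\delta/\tau).
\end{equation}
The first of these gives $Q_T=Q^*(1+O(\delta))\le2Q^*$. By induction \eqref{eq:boot} holds for all $T$, and (i) follows.

Write $G_t=G(t,t)=M_1(t)$. Positive semidefiniteness gives $|G(s,s')|\le(G_s+G_{s'})/2$. By \eqref{eq:Kbound} and \eqref{eq:cancel},
\begin{equation}\label{eq:row}
\sum_{s'\le t',\;s'\ne s}|K(t,t';s,s')|\le C\delta\tau^{-1}\omega(\max(t,t')-s).
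\end{equation}
Combining these bounds with \eqref{eq:forward}, \eqref{eq:Kdiag} and \eqref{eq:tele}, we find
\begin{gather*}
G_t-1=\sum_{s=1}^tp(s,t)(G_{s-1}-1)+D_t,\\
D_t=\sum_{s=1}^t\Big[(g-1)p(s,t)+O\big(\delta\tau^{-1}\omega(t-s)\big)\Big]G_{s-1}.
\end{gather*}
Iterating the first equation gives $G_t-1=\sum_{r\le t}\pi(r,t)D_r$. By \eqref{eq:pi} and Lemma~\ref{lem:renewal},
\begin{equation}\label{eq:volterra}
G_t=1+\sum_{r<t}\big[(g-1)\pi(r,t)+O(\delta/\tau)\big]G_r .
\end{equation}

If $|g-1|\ge C\delta$ with $C$ large, each bracket lies between $c(\chi_1-1)$ and $C(\chi_1-1)$, and we may take $c\le1\le C$. For $g>1$, induction gives
\[
(1+c(\chi_1-1))^t\le G_t\le(1+C(\chi_1-1))^t,
\]
and Bernoulli's inequality gives (ii). For $g<1$, the inequality $G_t\ge0$ gives $\sum_rG_r\le1/(c(1-\chi_1))$. Hence $G_t\to0$, and \eqref{eq:volterra} gives $1\le C(1-\chi_1)\sum_rG_r$. This is (iii). For $g=1$, induction gives $G_t\le(1+C\delta/\tau)^t$. Substituting this into \eqref{eq:volterra} gives (iv).
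\end{proof}

\section{The Variance of the Spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Let $T\le c_0\tau/\delta$, where $c_0$ is a small constant.

\emph{The forward matrix.} By Theorem~\ref{thm:main}(iv), $G_s=1+O(c_0)$ for $s\le T$. Substitute \eqref{eq:Kdiag}, \eqref{eq:cancel} and \eqref{eq:row} into \eqref{eq:forward} and use \eqref{eq:tele}. For $t\le t'\le T$ this gives
\[
G(t,t')=(1+O(c_0))\,\E\Lambda(t,t')+O(\delta\omega(t'-t)).
\]
Since $\gamma(t,t')\le\E\Lambda(t,t')\le C\omega(t'-t)$, we obtain
\begin{equation}\label{eq:Gbounds}
|G(t,t')|\le C\omega(|t-t'|),\qquad G(t,t')\ge c\quad\text{if }|t-t'|\le\tau .
\end{equation}

\emph{The backward matrix.} Put $b_t=B(t,t)\ge0$ and $o_t=\sum_{t'\ne t}|B(t,t')|$, so that $b_T=1$ and $o_T=0$. Let $H=1+\tau\max_{t<T}(b_t+o_t)$. From \eqref{eq:backward} and \eqref{eq:row},
\[
o_{s-1}\le C\delta\tau^{-1}\sum_{t\ge s}(b_t+o_t)\omega(t-s)\le CH\delta/\tau .
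\]
Since $|K(t,t';s,s)|\le C\tau^{-1}\omega(t-s)$, the diagonal of \eqref{eq:backward} now reads
\[
b_{s-1}=\sum_{t\ge s}p(s,t)b_t+O(H\delta/\tau).
\]
Solving this with \eqref{eq:pi} gives, for $r<T$,
\[
b_r=\pi(r,T)+\sum_{r\le t<T}\pi(r,t)\,O(H\delta/\tau)=\pi(r,T)+O\big(H(\delta+c_0)/\tau\big).
\]
Thus $H\le C+CH(\delta+c_0)$, so $H$ is bounded when $c_0$ and $\delta$ are small. After decreasing $c_0$, Lemma~\ref{lem:renewal} gives $c/\tau\le b_r\le C/\tau$, while $o_r=O(\delta/\tau)$. By Gershgorin's theorem, the restriction $B'$ of $B$ to indices below $T$ has all its eigenvalues in $[c/\tau,C/\tau]$.

Let $Z'$ be the same restriction of $Z$, and let $\nu=(Z(t,T))_{t<T}$. Proposition~\ref{prop:moments} gives
\[
M_2-M_1^2=\Var Z(T,T)+2\E[\nu^\top B'\nu]+\E\|B'^{1/2}Z'B'^{1/2}\|_F^2 .
\]
This is bounded above and below by constant multiples of
\begin{equation}\label{eq:three}
\Var Z(T,T)+\frac1\tau\sum_{t<T}\E[Z(t,T)^2]+\frac1{\tau^2}\sum_{t,t'<T}\E[Z(t,t')^2].
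\end{equation}

\emph{Lower bound.} Use $\E[Z(t,t')^2]\ge G(t,t')^2$ and \eqref{eq:Gbounds}. The second term of \eqref{eq:three} is at least $cT/\tau$ if $T\le\tau$, and the third is at least $cT/\tau$ if $T>\tau$.

\emph{Upper bound.} Since $\lambda<1$, $\sigma_w$ is bounded, and so $|d_s|\le C(1-u_s)$. Also
\[
\sum_{s\le r}(1-u_s)U(s,t)=U(r,t)-U(0,t)\qquad(r\le t).
\]
For $t\le t'$, split the sum over $s'$ in \eqref{eq:forward} at $r=\lfloor(t+t')/2\rfloor$. The terms with $s'\le r$ contribute at most $CU(r,t')$. The other terms have $s'-s\ge(t'-t)/2$, so by \eqref{eq:Gbounds} they contribute at most $C\omega(t'-t)$. Hence $|Z(t,t')|\le CU(r,t')+C\omega(t'-t)$, and \eqref{eq:decay} gives $\E[Z(t,t')^2]\le C\omega(t'-t)$. The last two terms of \eqref{eq:three} are therefore $O(T/\tau)$. The same identity gives $|Z(T,T)-1|\le C(1-U(0,T))$, so
\[
\Var Z(T,T)\le C\sum_{s\le T}\E[1-u_s]\le CT/\tau.\qedhere
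\]
\end{proof}

\section{Dynamics beyond the Threshold}

In this section $\alpha=1<\beta$, $g=1$ and $\sigma_b=0$. Taking $t=t'$ in \eqref{eq:Koff} gives
\begin{equation}\label{eq:Ktt}
K(t,t;s,s')=\E\big[\kappa_s\av{u^2(1-u)}_{\eta_{s'}}\Gamma(s,s'-1)\Gamma(s',t)\big]\qquad(s<s').
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(i)]
Let $\theta$ be small, take $\mu_b$ so large that $\delta\le\theta^3$, and consider times at most $\theta\tau$. By \eqref{eq:m}, $m_t=1+O_L(\theta)$, so \eqref{eq:boot} holds by induction. Put
\[
F=\rho_\beta-\rho_1,\qquad S_t=\frac1\tau\sum_{s\le t}\E[\Gamma(s,t)F(\eta_s)].
\]
Then $\E m_t=1+S_t+O(\delta)$. We also have
\[
\Gamma(s,t)=1-\frac1\tau\sum_{s<r\le t}\rho_1(\eta_r)+O_L(\theta^2).
\]
Since $\E F(Y)=0$ and $\Var\eta_s=P\,\E m_{s-1}$, we have $\E F(\eta_s)=O(|\E m_{s-1}-1|)$. Using this once gives $S_t=O(\theta^2)$. Using it again gives $\E F(\eta_s)=O(\theta^2)$.

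Next, $\eta_1$ has the law of $Y$, and
\[
\E(\eta_s-\eta_1)^2=P\big(\E m_{s-1}+1-2\E\Lambda(0,s-1)\big)=O(\theta).
\]
Hence $\rho_\ell(\eta_s)=\rho_\ell(\eta_1)+O_L(\sqrt\theta)$. As $\E[\rho_\ell(Y)\rho_1(Y)]=e^{\ell P}$, we obtain
\begin{equation}\label{eq:S}
S_t=-\frac{t^2}{2\tau^2}\big(e^{\beta P}-e^P\big)+O(\theta^{5/2}).
\end{equation}

By \eqref{eq:Kdiag} and \eqref{eq:Kbound}, $\sum_{s,s'}|K(t,t';s,s')|=O(\theta)$. Equation \eqref{eq:forward} therefore gives $G(t,t')=1+O(\theta)$. By \eqref{eq:kappa}, \eqref{eq:Ktt} and Lemma~\ref{lem:gate},
\[
\tau^2K(t,t;s,s')=-\tfrac P4\big(\beta e^{\beta P}-e^P\big)+O(\sqrt\theta)\qquad(s<s').
\]
Finally, \eqref{eq:forward}, \eqref{eq:tele} and \eqref{eq:w} give
\[
G_t-1=S_t+\sum_s\E[w_s\Gamma(s,t)](G_{s-1}-1)+2\sum_{s<s'}K(t,t;s,s')G(s-1,s'-1)+O(\delta).
\]
The right side is $O(\theta^2)$. Substituting this bound back shows that the first sum is $O(\theta^3)$. The remaining terms add up to $-A_\beta(t/\tau)^2+O(\theta^{5/2})$, because $P=P_\beta+O(\delta)$.
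\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Now $\beta=2$ and $P=1+O(\delta)$. Put $X_s=e^{-\eta_s-3/2}$. Under \eqref{eq:boot}, equations \eqref{eq:m}--\eqref{eq:kappa} become
\begin{equation}\label{eq:X}
\begin{gathered}
m_t=\Gamma(0,t)+\sum_{s\le t}a_sX_s\Gamma(s,t)+O_L(\delta),\\
w_s=a_sX_s+O_L(\delta/\tau),\qquad \kappa_s=a_s\big(\tfrac12m_{s-1}-X_s\big)+O_L(\delta/\tau).
\end{gathered}
\end{equation}

\emph{Step 1: a correlation inequality.} Let $\psi\ge0$ be nondecreasing with at most linear growth. Let $f$ be nondecreasing on $[0,1]$ with $0\le f(y)\le C\sqrt y$. Put $V_s=\Var\eta_s$ and $\tilde X(V)=\exp(V+\sqrt Vz-3/2)$. We claim that
\begin{equation}\label{eq:cheb}
\sum_s\E[a_s\psi(X_s)f(\Gamma(s,t))]\le\sum_s\E[\psi(\tilde X(V_s))]\;\E[a_sf(\Gamma(s,t))]+O(\delta).
\end{equation}
On both sides we may replace $a_s$ by $\rho_1(\eta_s)/\tau$, at a total cost of $O(\delta)$. The covariances of $\eta$ are nonnegative, since $\E[h_rh_{r'}]=\E[h_r^2U(r,r')]$ for $r\le r'$. As $\Gamma$ is increasing in each $\eta_r$, Gaussian regression shows that $\E[f(\Gamma(s,t))\mid\eta_s]$ is nondecreasing in $\eta_s$. On the other hand, $\psi(X_s)$ is nonincreasing in $\eta_s$. The claim follows from Chebyshev's association inequality for the law of $\eta_s$ tilted by $e^{-\eta_s}$, which is $\mathcal N(-V_s,V_s)$.

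\emph{Step 2: the hidden state leaves $Q^*$.} Put $\Delta_t=1-Q_t/Q^*$. Apply \eqref{eq:cheb} with $\psi$ and $f$ equal to the identity. Since $\E\tilde X(V)=e^{3(V-1)/2}$, we get
\begin{equation}\label{eq:Delta}
\Delta_t\ge\sum_{s\le t}p(s,t)\big(1-e^{-3\Delta_{s-1}/2}\big)-C\delta,
\end{equation}
as long as $\Delta_r\ge-1$ for $r<t$. Choose $L$ so that, under \eqref{eq:boot}, $\gamma(s,t)\le0.1$ whenever $t-s\ge L\tau$.

For $t\le(L+2)\tau$, Gronwall's inequality applied to the negative part of $\Delta_t$ gives $\Delta_t\ge-C\delta$. By \eqref{eq:S} with a small fixed $\theta$, we have $\Delta_t\ge c$ for $\theta\tau/2\le t\le\theta\tau$. Lemma~\ref{lem:renewal} and \eqref{eq:Delta} then give $\Delta_t\ge c_1>0$ for $\tau\le t\le(L+2)\tau$. Decrease $c_1$ so that $0.9(1-e^{-3c_1/2})>c_1$. For $t>(L+2)\tau$, the indices with $s-1\ge\tau$ carry mass at least $0.9$ in \eqref{eq:Delta}. For small $\delta$, induction therefore gives $\Delta_t\ge c_1$ for all $t\ge\tau$. In particular \eqref{eq:boot} holds at all times.

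By \eqref{eq:Delta}, the number $\bar y=\limsup_tQ_t/Q^*\le1-c_1$ satisfies $\bar y\le e^{3(\bar y-1)/2}+C\delta$. The convex function $e^{3(y-1)/2}-y$ is negative at $y=0.419$ and zero at $y=1$. It is therefore negative on the compact interval $[0.419,1-c_1]$. For small $\delta$ we conclude that $\bar y<0.419$, and that $V_s\le0.42$ for all large $s$.

\emph{Step 3: the kernel is a contraction.} Put $\Theta=-\log\Gamma$. We have $\av{u^2(1-u)}_{\eta_r}\le a_r/2$ and $\sum_{s<r\le t}a_r\le\Theta(s,t)$. Restoring one missing factor $1-a_r$ in a product $\Gamma$ changes the sums below by $O(1/\tau)$, by \eqref{eq:decay}. Hence \eqref{eq:Kdiag}, \eqref{eq:Ktt} and \eqref{eq:X} give
\[
\mathcal K_t:=\sum_{s,s'}|K(t,t;s,s')|\le\E\sum_sa_s\Gamma(s,t)\Big(X_s+\big|\tfrac12m_{s-1}-X_s\big|\Theta(s,t)\Big)+O(\delta).
\]
Let $y_0=e^{-3/2}$, $X^\flat=\min(\max(X,y_0),2y_0)$ and $X^\sharp=(X-2y_0)_+$. Then $X^\flat+X^\sharp=\max(X,y_0)$, and
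\begin{align*}
\big|\tfrac12m_{s-1}-X_s\big|&\le X_s^\flat+X_s^\sharp+\tfrac12(m_{s-1}-2y_0)_+,\\
(m_{s-1}-2y_0)_+&\le\Gamma(0,s-1)+\sum_{r<s}a_rX_r^\sharp\Gamma(r,s-1)+O_L(\delta).
\end{align*}
The second line uses \eqref{eq:X} and \eqref{eq:tele}. The term $\Gamma(0,s-1)$ contributes $O(\omega(t))$ to $\mathcal K_t$. In the double sum over $r<s$, use $\sum_{r<s\le t}a_s\Theta(s,t)\le\Theta(r,t)^2/2$. The result is
\[
\mathcal K_t\le\E\sum_sa_s\big[X_s^\flat f_1(\Gamma(s,t))+X_s^\sharp f_2(\Gamma(s,t))\big]+O(\delta+\omega(t)),
\]
where $f_1(y)=y(1-\log y)$ and $f_2(y)=y(1-\frac12\log y)^2$.

Both functions are admissible in \eqref{eq:cheb}. Moreover, $f_i(y)/y$ is decreasing and $a_s\Gamma(s,t)=\Gamma(s,t)-\Gamma(s-1,t)$. Thus
\[
\sum_sa_sf_i(\Gamma(s,t))\le\int_0^1\frac{f_i(y)}y\,dy,
\]
and the integral equals $2$ for $i=1$ and $5/2$ for $i=2$.

The variables $\tilde X(V)^\flat$ and $\tilde X(V)^\sharp$ are nondecreasing functions of $(V+\sqrt Vz)_+$, which is nondecreasing in $V$. With $\tilde X=\tilde X(0.42)$, Steps 1 and 2 therefore give
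\[
\limsup_{t\to\infty}\mathcal K_t\le2\E\tilde X^\flat+\tfrac52\E\tilde X^\sharp+O(\delta)
=2\E\max(\tilde X,y_0)+\tfrac12\E\tilde X^\sharp+O(\delta).
\]
Let $\Phi$ be the standard normal distribution function. We have $\E\tilde X=e^{-0.87}<2y_0$, and
\begin{align*}
\E\max(\tilde X,y_0)&=e^{-0.87}\Phi(2\sqrt{0.42})+e^{-1.5}\Phi(-\sqrt{0.42})<0.419\cdot0.904+0.224\cdot0.26<0.44,\\
\E\tilde X^\sharp&\le\E(\tilde X-\E\tilde X)_+=e^{-0.87}\big(2\Phi(\tfrac12\sqrt{0.42})-1\big)\le0.419\sqrt{0.42/(2\pi)}<0.11 .
\end{align*}
So for large $\mu_b$ we have $\mathcal K_t\le0.95$ for all large $t$.

By \eqref{eq:forward}, $G_t\le1+0.95\max_{s<t}G_s$ for large $t$, so $G_t$ is bounded. As $t\to\infty$, $\gamma(0,t)$ tends to zero. By \eqref{eq:Kdiag} and \eqref{eq:Kbound}, so does the total weight of the terms with $\min(s,s')$ below any fixed time. Hence $\limsup_tG_t\le0.95\limsup_tG_t$, and $M_1(t)=G_t\to0$.
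\end{proof}

\end{document}
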